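# How Often Must You Turn Back to Get the Best Parking Spot?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the one-dimensional parking lot of Krapivsky and Redner, cars arrive at rate $\lambda$ and each leaves at rate 1. A parked car hides all closer spots, and a driver who reaches the target must backtrack to the closest vacancy. As $\lambda\to\infty$, their threshold rules need more than one backtracking driver for each driver who goes directly to the best spot. We determine how far this exchange can be improved when all drivers follow a common, possibly randomized, strategy based only on what they see. For large $\lambda$ and $1/\lambda\le\beta\le\frac12$, if backtracking has probability at most $\beta$, the largest probability of going directly to the best spot is of order $\sqrt{\beta/\ln(1/\beta)}$. This order is attained by a deterministic strategy that leaves the front of the lot nearly empty for most of the time.

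## 1. Introduction and Model

A driver who wants the space nearest the door has to pass other free spaces on the way. Sometimes nothing better turns up, and she must turn around and drive against the traffic. If a lot can tolerate only a few such maneuvers, how many drivers can still get the best spot on the first pass? We answer this question up to constant factors.

In classical parking and best-choice problems [1, 2], and in recent versions with learning [3], the distribution of the vacancies is given in advance. Krapivsky and Redner [4, 5] introduced a lot in which this distribution is produced by the drivers' own strategy. We work in their model.

The spots are $k=1,2,\ldots$ and the target is at $0$. Cars arrive from the far side as a Poisson process of rate $\lambda$, park instantly, and leave independently at rate 1. A driver either parks *directly*, on her way in, or reaches the target and *backtracks* to the closest vacancy. She sees the spots that she has passed, and along a gap of vacancies as far as the next parked car.

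A *strategy*, common to all drivers, therefore assigns to each configuration a probability distribution over the vacancies and the option of backtracking. The only restriction is the following.

> **Sight rule.** If spot $k$ is occupied, the probability of parking directly at any given spot $j>k$ does not depend on the state of spots $1,\ldots,k-1$.

Whatever the strategy, the number of cars $N$ is an $M/M/\infty$ queue. The lot thus regenerates whenever it empties and has a unique steady state, in which $N$ is Poisson with mean $\lambda$. All rates below are long-run rates per unit time. Each spot is filled as often as it is vacated, hence at rate at most 1.

Call a direct parking at the closest vacancy a *success*. Let $P$ and $B$ be the steady-state probabilities that a driver succeeds and that she backtracks. In the threshold strategy of [5], a driver takes the first gap within a fraction $\tau$ of the distance to the farthest car. For fixed $0<\tau<1$ and $\lambda\to\infty$, Krapivsky and Redner found $B=1-\tau$ and $P=\tau(1-\tau)$, so that

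$$P=B(1-B). \tag{1}$$

Their $\frac12$ rule is the top of this parabola.

Let $P_*(\lambda,\beta)$ be the supremum of $P$ over all strategies with $B\le\beta$. Our main result is the following.

> **Theorem.** There are positive absolute constants $c,C,\lambda_0$ such that, for all $\lambda\ge\lambda_0$ and $1/\lambda\le\beta\le\frac12$,
> $$c\,\sqrt{\frac{\beta}{\ln(1/\beta)}}\;\le\;P_*(\lambda,\beta)\;\le\;C\,\sqrt{\frac{\beta}{\ln(1/\beta)}}. \tag{2}$$
> The lower bound is achieved by a deterministic strategy.

Thus, for a small fixed $p$ and large $\lambda$, success probability $p$ requires backtracking with probability of order $p^2\ln(1/p)$, and this much suffices. A threshold rule needs about $p$.

The theorem also bears on the prudent strategy, $\tau=1$. For it, Ref. [5] reports backtracking with probability of order $\lambda^{-1}$ and parking in the best spot with probability of order $\lambda^{-1/2}$. These estimates cannot both hold up to constant factors, since $B=O(1/\lambda)$ forces $P=O\big((\lambda\ln\lambda)^{-1/2}\big)$.

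In Sect. 2 we construct the strategy that gives the lower bound. In Sect. 3 we limit what drivers can infer about hidden vacancies, and in Sect. 4 we deduce the upper bound. Section 5 shows how the answer changes with less or more information, and Sect. 6 discusses related work and open questions. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $H_i=1+\frac12+\cdots+\frac1i$, with $H_0=0$.

## 2. The Block Strategy

A backtracker knows that every spot closer than hers is full. If she parks at the near end of an empty block, the next drivers can recognize this and line up behind her. Among the closest $\lambda/h$ spots, her information stays valid for about $h$ arrivals, so the blocks should have length $h$. Such a block takes a time of about $\ln h$ to empty. This heuristic suggests

$$P\ge\frac{c}{h\ln h},\qquad B\le\frac{C}{h^2\ln h}. \tag{3}$$

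We now define the strategy and prove (3) for all integers $h$ with $h_0\le h\le\sqrt\lambda$, where $h_0$ is a large absolute constant.

Starting from the target, lay out three consecutive zones:

- the *front*, with $m=h\lceil\lambda h^{-3/2}\rceil$ spots, divided into blocks of length $h$;
- the *rear*, with $n=\lceil\lambda(1+h^{-1/2})\rceil$ spots;
- the *signal*, with $h$ spots.

The *head* of a block is its spot closest to the target. The signal is *green* if it is full. It is *amber* if, for some $0\le i<h$, exactly its $i$ farthest spots are occupied. Otherwise it is *red*. A driver acts as follows.

1. On amber, she takes the first vacancy that she meets in the signal.
2. On red, she takes the first vacancy that she meets in the rear.
3. On green, she drives to the front. There she takes the first vacancy $j$ that she meets for which $j-1$ is occupied and lies in the same block.

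If her instruction yields no spot, she backtracks. She can recognize amber by looking along the gap at the first vacancy of the signal, so the sight rule is obeyed.

We first study the *reduced chain*, which consists of the front and the signal, with the rear assumed always to have room. In this finite Markov chain the signal evolves on its own, and cars enter the front or backtrack only on green. We count only successes in the front.

**The signal.** Green periods have exponential duration $S$ with mean $1/h$. They alternate with independent *closed* periods, of duration $T$. We claim that

$$\mathbb E\,T\le 2(H_h+1),\qquad \Pr(T\ge\ln h)\ge\tfrac14. \tag{4}$$

A red signal receives no cars, so it turns amber within mean time $H_h$. An amber signal either turns green or loses a car, within mean time $h/\lambda\le1$. It turns green first with probability at least $1-\sum_{i<h}i/\lambda\ge\frac12$. Repeating these attempts gives the first bound, from any initial state of the signal.

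The cars of a green signal leave in uniformly random order, and this order is independent of the successive departure times. The probability that the remaining cars form a nonempty amber pattern at some stage is at most

$$\sum_{i=1}^{h-1}\binom hi^{-1}\le\frac4h\le\frac12 .$$

Otherwise the signal stays red from the first departure to the last. That time, $T'$, is distributed as the maximum of $h-1$ unit exponentials. Since $\Pr(T'\ge\ln h)=1-(1-1/h)^{h-1}\ge\frac12$, the second bound follows. In particular, a cycle of the signal has mean length of order $\ln h$.

**The population of the front.** Start with an empty front. Let $A_i$ be the number of arrivals in the $i$th green period, and let $Y_i$ be $A_i$ plus the number of front cars when that period starts. Let $Z_i\le Y_i$ be the number of front cars that survive the next closed period, so that $Y_{i+1}=Z_i+A_{i+1}$. By (4), $\mathbb E\,e^{-T}\le\frac78$, and hence

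$$\mathbb E Z_i^3\le\mathbb E[Y_i^2Z_i]\le\tfrac78\,\mathbb E Y_i^3 .$$

Each $A_i$ is geometric with mean $\lambda/h\ge1$. Minkowski's inequality and induction give

$$\mathbb E Y_i^3\le C(\lambda/h)^3\qquad\text{for all } i. \tag{5}$$

**Backtracking.** Fix a green period and drop the index $i$. Drivers can find the front full only if $Y\ge m$. Their mean number is at most $\mathbb EY^3/m^2\le C\lambda/h^2$.

Any other backtracker parks at the head of a block, since otherwise the closest vacancy would have satisfied rule 3. Her spot is also at most $Y$, because all closer spots are occupied. There are at most $1+Y/h$ such heads.

Generate departures by a rate-1 Poisson clock at each spot. During the green period, the front clocks are independent of $S$ and $Y$. The number of times that a spot is filled is at most one more than the number of rings of its clock. The mean number of these backtrackers is therefore at most

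$$\mathbb E[(1+Y/h)(1+S)]\le C\lambda/h^2,$$

by (5), the Cauchy–Schwarz inequality and $h^2\le\lambda$. A cycle contains on average of order $\lambda\ln h$ arrivals, so the bound on $B$ in (3) holds for the reduced chain.

**Successes.** Condition on the preceding closed period having length at least $\ln h$. Given its length, the front cars survive it independently, each with probability at most $1/h$. At the start of the green period, any given block is thus empty with probability at least $(1-1/h)^h\ge\frac14$. By (5), the mean number of survivors is at most $C\lambda/h^2$.

Put $J=\lfloor\lambda/h^2\rfloor\ge1$. Let $U$ be the set of spots that lie in the $J$ closest blocks or in a block containing a survivor. Then $\mathbb E|U|\le C\lambda/h$, so there is an absolute constant $\kappa$ with $\Pr(|U|>\kappa\lambda/h)\le\frac18$. Call a block *ready* if it is empty, it is among the $J$ closest, and $|U|\le\kappa\lambda/h$. The mean number of ready blocks is at least $J/8$.

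Fix a starting state with a ready block $D$. Run the front as though the signal stayed green, and let $\sigma$ be the first time that a car parks in $D$. Up to this time all cars park in $U$: rule 3 uses only nonempty blocks, and no backtracker goes beyond $D$. The front therefore gains cars at rate $\lambda$ and loses them at rate at most $|U|\le\lambda/2$, provided $h_0\ge2\kappa$. Its population cannot exceed $|U|$, so optional stopping gives

$$\mathbb E\sigma\le 2|U|/\lambda\le2\kappa/h .$$

By Jensen's inequality, the actual signal is still green at time $\sigma$ with probability $\mathbb E e^{-h\sigma}\ge e^{-2\kappa}$.

The driver who parks at time $\sigma$ is a backtracker, and she takes the head of $D$. She found no vacancy satisfying rule 3. After she parks, the only such vacancy is the second spot of $D$, which is also the closest vacancy in the lot. If $h-1$ more cars arrive before any car leaves the front or the signal, they fill $D$ in order and all succeed. This has probability at least

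$$\left(1+\frac{|U|+h}{\lambda}\right)^{-h}\ge e^{-\kappa-1}.$$

The mean number of successes per cycle is therefore at least

$$\tfrac14\cdot\tfrac J8\,(h-1)\,e^{-3\kappa-1}\ge c\lambda/h .$$

This proves the bound on $P$ in (3) for the reduced chain.

**The true lot.** The front and the signal move as in the reduced chain whenever $N<n$. The Poisson Chernoff bound gives

$$\delta:=\Pr(N\ge n)\le e^{-\lambda/(3h)}\le e^{-\sqrt\lambda/3}.$$

To control the effect of the exceptional arrivals, let $\theta$ be the first time that the reduced chain is completely empty. In any cycle, the signal stays red until it empties with probability at least $\frac12$. Given this, $T'\ge\ln(2m)$ with probability at least $1/(2m)$, and then the front also empties with probability at least $\frac12$. Hence $\mathbb E_z\theta\le Cm\ln h\le C\lambda^2$ from every state $z$.

Let $f(z)$ be the indicator that the next driver succeeds in the reduced chain, or the indicator that she backtracks. Let $\bar f$ be its stationary mean in that chain, let $G$ be the generator, and set

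$$v(z)=\mathbb E_z\int_0^\theta\big(f(z_t)-\bar f\,\big)\,dt .$$

Then $|v|\le C\lambda^2$ and $Gv=\bar f-f$. The equation holds at the empty state too, because both sides have stationary mean zero.

The true generator applied to $v$ has mean zero in the true steady state. It differs from $Gv$ only when $N\ge n$, and then by at most $2\lambda\max|v|$. The true mean of $f$ is thus within $C\lambda^3\delta$ of $\bar f$. Additional backtracking caused by a full rear has probability at most $\delta$. These errors are negligible compared with $1/(\lambda\ln\lambda)$, which completes the proof of (3).

Now write $\ell=\ln(1/\beta)$ and choose $h=\lceil a/\sqrt{\beta\ell}\,\rceil$, with $a$ a large absolute constant. For $1/\lambda\le\beta\le\beta_0$, with $\beta_0$ small enough, we have $h_0\le h\le\sqrt\lambda$ and $\ell/3\le\ln h\le\ell/2$. Then (3) gives $B\le\beta$ and $P\ge c\sqrt{\beta/\ell}$. For $\beta_0<\beta\le\frac12$ we use the strategy for $\beta_0$. This proves the lower bound in (2).

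Although the front is mostly empty, the cost in walking is small. Put $M=m+n+h$. Each spot is used by a fraction at most $1/\lambda$ of the drivers. A car parks beyond $M$ only if $N\ge M$, and then at a spot no farther than $N+1$. The mean distance to the target is therefore at most

$$\frac{M(M+1)}{2\lambda}+\mathbb E[N+1;\,N\ge M]=\frac\lambda2\left[1+O(h^{-1/2})\right].$$

For large $h$, this matches to leading order the value $\lambda/2$ found in [5] for threshold rules.

## 3. Vacancies Hidden by a Parked Car

We turn to the upper bound. Fix any strategy with $B\le\beta$, where $\lambda\beta\ge1$.

Suppose that spot $k$ is occupied at a stopping time, which we call $t=0$, and condition on the configuration at that time. Let $Q(t)$ be the number of vacancies among spots $1,\ldots,k-1$. A driver who passes $k$ when $Q>0$ fills one of these vacancies, directly or by backtracking. A driver who passes $k$ when $Q=0$ comes back past $k$, and we call this a *return*.

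Define the *outer process* on the spots $j\ge k$ by discarding every driver who passes $k$. It ends when the car at $k$ leaves. By the sight rule it is a Markov chain on its own, and it agrees with the true lot until the first return. Passing drivers do not change its state. Given its whole path, they therefore form a Poisson process, whose intensity $u(t)\le\lambda$ is a function of the outer state at time $t$.

Given the outer path, let $\mu_i(t)$ be the probability that no return has occurred and $Q(t)=i$. Then

$$\dot\mu_i=(k-i)\mu_{i-1}-(k-1-i)\mu_i+u\,(\mu_{i+1}-\mu_i),\qquad 0\le i<k, \tag{6}$$

with $\mu_{-1}=\mu_k=0$. The probability of no return, $s=\sum_i\mu_i$, obeys $\dot s=-u\mu_0$. The ratio $\pi=\mu_0/s$ is the probability that all the hidden spots are full, given the outer path so far and the absence of a return.

We need two consequences of (6). First, $\dot\mu_0\le u$, so $\frac{d}{dt}\mu_0^2\le-2\dot s$. Hence

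$$\mu_0(t)^2\le2\,[1-s(t)]\qquad\text{if } Q(0)>0. \tag{7}$$

In words, a good chance of having filled all the hidden vacancies entails a good chance of having sent in one car too many.

The second consequence expresses that departures make information stale. Put $F=\sum_i\mu_i^{3/2}$, and apply $\frac32x^{1/2}y\le\frac12x^{3/2}+y^{3/2}$ to the gain terms in $\dot F$. The terms containing $u$ sum to at most zero. The other terms give $\mu_i^{3/2}$ the coefficient $\frac12$ for $i\ge1$, and $-\frac12(k-1)$ for $i=0$. Thus

$$\dot F\le\tfrac12F-\tfrac k2\,\mu_0^{3/2}.$$

The function $\Phi=F/\sqrt s$ satisfies $0\le\Phi\le s$ and $\Phi(0)=1$, and so

$$2\dot\Phi\le s-k\,\pi^{3/2}s-\dot s .$$

Integrating over the life of the outer process, we obtain

$$k\int\pi^{3/2}s\,dt\le3+\int s\,dt. \tag{8}$$

Now divide the time during which $k$ is occupied into *epochs*. A new epoch starts whenever $k$ is filled and after every return, so epochs start at rate at most $1+\lambda\beta\le2\lambda\beta$. Restart the construction at each epoch, and set $\pi=0$ while $k$ is vacant.

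Given the outer path, $s(t)$ is the probability that the epoch is still running. Averaging (8) and summing over epochs therefore bounds the time average of $\pi^{3/2}$:

$$\langle\pi^{3/2}\rangle\le\frac{6\lambda\beta+1}{k}\le\frac{7\lambda\beta}{k}. \tag{9}$$

In particular,

$$\Pr(\text{spots }1,\ldots,k\text{ are all occupied})=\langle\pi\rangle\le(7\lambda\beta/k)^{2/3}. \tag{10}$$

Consider next a class of direct parkings in which membership depends only on the chosen spot and the spots beyond it. Suppose that, for every $k\ge k_0$, the parkings of this class in $(k,2k]$ occur at rate at most $\alpha k$. While $k$ is occupied, their intensity $r(t)\le\lambda$ is a function of the outer state. They can succeed only if $k$ is occupied and $Q=0$. By Hölder's inequality and (9), their rate of success is at most

$$\langle r\pi\rangle\le\langle r\rangle^{1/3}\langle r\pi^{3/2}\rangle^{2/3}\le(\alpha k)^{1/3}\left(7\lambda^2\beta/k\right)^{2/3}.$$

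Summing over $k=k_0,2k_0,4k_0,\ldots$ gives

$$\text{rate of successes in the class beyond }k_0\;\le\;C\left(\frac{\alpha\lambda^4\beta^2}{k_0}\right)^{1/3}. \tag{11}$$

The class of all direct parkings has $\alpha=1$. Taking $k_0=\lceil\lambda\sqrt\beta\,\rceil$ already yields $P\le C\sqrt\beta$. It remains to find the logarithm.

## 4. Short Gaps and Long Gaps

We may assume that $\beta$ is small, since otherwise the upper bound follows from $P\le1$. Set

$$\ell=\ln(1/\beta),\qquad g=\lceil\beta^{-1/24}\rceil,\qquad K=\lceil\lambda\beta^{1/4}\rceil .$$

Call a direct parking at $j$ *deep* if spots $j,\ldots,j+g-1$ were all vacant, and *shallow* otherwise. We show that shallow successes are negligible, and that deep parkings are limited by the time needed to make a long gap.

By (11) with $\alpha=1$, successes of either kind beyond $K$ have rate at most $C\lambda\beta^{7/12}$. In counting shallow successes we may thus confine attention to spots $j\le K$.

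**Successes come in few runs.** An *exposure* of a spot $j\ge2$ is a maximal time interval during which $j-1$ is occupied and $j$ is vacant. It starts when $j$ is vacated or $j-1$ is filled, hence at rate at most 2. Every success at $j$ ends an exposure. Call the success a *guess* if there was a vacancy closer than $j$ at some time during that exposure.

To count guesses, start the outer process for $k=j-1$ at the first such time in an exposure. Let $\zeta$ be the time at which the outer process fills $j$ or ends. Given the outer path, the exposure ends in a success with probability at most $\mu_0(\zeta)$. It ends with a backtracker parking at $j$ with probability $1-s(\zeta)$.

Exposures of spots $j\le K$ have total rate at most $2K$, and backtrackers have total rate at most $\lambda\beta$. By (7) and the Cauchy–Schwarz inequality, guesses at these spots have rate at most $2\sqrt{K\lambda\beta}$.

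If a success at $j\ge2$ is not a guess, then $j$ was the closest vacancy throughout its exposure. That exposure began in one of three ways:

- a car left $j$ while spots $1,\ldots,j$ were all occupied;
- a backtracker parked at $j-1$;
- a driver succeeded at $j-1$.

In the last case, link the two successes. The links partition all successes into *runs* at consecutive spots. A run starts with a guess, with one of the first two cases, or at spot 1, which is filled at rate at most $1\le\lambda\beta$. By (10), the rate $R$ of runs that start at spots $j\le K$ satisfies

$$R\le2\sqrt{K\lambda\beta}+\sum_{j\le K}\left(\frac{7\lambda\beta}{j}\right)^{2/3}+2\lambda\beta\le C\lambda\beta^{5/8}. \tag{12}$$

**Shallow successes.** The last $g-1$ successes of these runs contribute a rate of at most $gR$. Consider any other shallow success, at a spot $j\le K$. When it occurs, there is a car at some spot $i$ with $j<i<j+g$. The run goes on to fill $i$, so this car leaves while the run is in progress. Just before it leaves, the closest vacancy lies strictly between $j$ and $i$. Charge the success to this departure.

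Departures within distance $g$ beyond the closest vacancy have rate at most $g$. At most one run is in progress at any moment, namely the run whose latest success began the current exposure of the closest vacancy. A departure from $i$ can be charged only by successes of that run at spots in $(i-g,i)$, and hence at most $g$ times.

Including the spots beyond $K$, and using $g^2\le4\beta^{-1/12}\le4\lambda\beta^{11/12}$, we conclude that

$$\text{rate of shallow successes}\;\le\;gR+g^2+C\lambda\beta^{7/12}\;\le\;C\lambda\beta^{7/12}. \tag{13}$$

**Deep parkings.** Let $d_j$ be the rate of deep parkings at $j$, successful or not. Take the window $W_i$ of positive spots in $\{i,\ldots,i+g-1\}$, and let $\nu$ be the number of cars in it.

Departures lower the harmonic number $H_\nu$ at mean rate at most 1, since each of the $\nu$ cars would lower it by $1/\nu$. No arrival lowers it. A deep parking at $j\in W_i$ finds $\nu\le j-i$, so it raises $H_\nu$ by at least $1/(j-i+1)$. Gains and losses balance in the steady state, whence

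$$\sum_{j\in W_i}\frac{d_j}{j-i+1}\le1 .$$

Summing over $2-g\le i\le k$, and using $H_g\ge\ell/24$, gives

$$\sum_{j\le k}d_j\le\frac{k+g}{H_g}\le\frac{24(k+g)}{\ell}. \tag{14}$$

Now take $k_0=\lceil\lambda\sqrt{\beta\ell}\,\rceil$, which is at least $g$ because $\lambda\beta\ge1$. By (14), deep parkings at spots $j\le k_0$ have rate at most $48k_0/\ell$. Beyond $k_0$, the class of deep parkings satisfies the hypothesis of (11) with $\alpha=72/\ell$. Therefore

$$\text{rate of deep successes}\;\le\;\frac{48k_0}{\ell}+C\left(\frac{\lambda^4\beta^2}{\ell\,k_0}\right)^{1/3}\le\;C\lambda\sqrt{\frac\beta\ell}. \tag{15}$$

Adding (13) and (15) and dividing by $\lambda$ gives $P\le C\sqrt{\beta/\ell}$. This completes the proof of the theorem. $\square$

## 5. Seeing Less and Knowing More

Two short calculations show how strongly (2) depends on the sight rule.

Suppose first that drivers cannot see ahead at all. Let the strategy be deterministic, and let the decision to accept a vacancy depend only on its position and on the spots already passed. Let $\mathcal B$ be the set of configurations in which no vacancy is accepted, so that $\Pr(\mathcal B)=B$.

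Filling the closest vacancy does not change the view from any other vacancy. Every success therefore takes the lot into $\mathcal B$, and only a departure can take it out. Balancing entries and exits, and using $\operatorname{Var}N=\lambda$, we get $\lambda P\le\mathbb E[N;\mathcal B]\le\lambda B+\sqrt{\lambda B}$. That is,

$$P\le B+\sqrt{B/\lambda}. \tag{16}$$

As $\lambda\to\infty$, such drivers cannot improve on the initial slope of the parabola (1).

Suppose instead that drivers can talk. After walking to the target, a driver has seen the whole lot. Let her tell the next driver the position $j$ of the closest remaining vacancy, and let that driver park there. Nobody backtracks. The new driver succeeds if none of the $j-1$ closer cars has left in the meantime, which has probability $\lambda/(\lambda+j-1)$.

To find the distribution of $j$, fix $0<x<1$ and put $k=\lfloor x\lambda\rfloor$. Let $V$ count the vacancies among spots $1,\ldots,k$ just after a parking. Its next value is $V-\mathbf 1_{V>0}+\Delta$, where $\Delta$ counts the intervening departures from these spots. Given the past, $\Delta$ is dominated by a geometric variable with mean $x<1$, so the stationary mean of $V$ is bounded as $\lambda\to\infty$. Stationarity then gives

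$$\Pr(j\le k)=\Pr(V>0)=\mathbb E\Delta=\frac{k-\mathbb EV}{\lambda+1}\to x .$$

Hence $j/\lambda$ becomes uniform on $(0,1)$, and

$$B=0,\qquad P\to\int_0^1\frac{dx}{1+x}=\ln2. \tag{17}$$

One message from each driver to the next thus removes the need to backtrack.

## 6. Discussion

When backtracking must be rare, threshold rules fall short of the optimum by an unbounded factor. The two features of (2) have separate causes. The square root arises because a backtracker's information is spoiled at a rate proportional to her distance from the target. The logarithm is the time needed to clear a gap long enough to use that information. Long gaps are also unavoidable: by (13), for strategies within a fixed factor of the optimum, the fraction of successes that are deep tends to 1 as $\beta\to0$.

The closest earlier work is that of Krapivsky and Redner [4, 5]. Besides the model, we have borrowed their *meek* strategy of parking just behind the last car. Applied to the whole lot, it sends cars exponentially far from the target [4]. Our rule 3 essentially applies it within a block that a backtracker has opened. The opposite extreme, in which everyone backtracks, is the storage model of Coffman, Kadota and Shepp [6].

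Several ingredients have relatives elsewhere. Shutting an unobserved queue for a while is a known form of admission control [7], and Hassin and Ravner [8] show that it can beat memoryless control by an unbounded factor. Our drivers have no controller or clock, so parked cars have to serve as both. Qu and Varma [9] obtain matching bounds over all policies for a different trade-off, in a queue whose length is observed. Inequality (8) adapts the classical use of convex functionals for master equations [10] to a chain with absorption. A logarithmic clearing time, like the one in (14), also appears in one-dimensional forest-fire models [11].

We have not determined the constant in (2), and our bounds do not address the largest value of $P$ when backtracking is unrestricted. It would be interesting to know whether $P_*\sqrt{\ln(1/\beta)/\beta}$ converges as $\lambda\to\infty$ and then $\beta\to0$. Two further questions are the optimal order for $\beta\ll1/\lambda$, and how many parked cars a driver must be able to see past before the logarithm disappears.
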